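\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\I{\mathbb{I}}
\def\g{\bar{\mathrm{g}}}
\def\gam{\gamma}
\def\eps{\epsilon}
\def\sgn{\operatorname{sgn}}

\title{The best precision of multiplicative step size adaptation for a linear function with Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm of Plakhov and Cruz seeks a zero of $\varphi$ by the iteration $x_t=x_{t-1}-\gam_{t-1}y_t$, $y_t=\varphi(x_{t-1})+\xi_t$. The step size is multiplied by $u>1$, up to a cap $\g$, when two successive measurements agree in sign, and by $d<1$ when they do not. We determine the least mean square error of $x_T$, asymptotically as $T\to\infty$, when $\varphi(x)=M(x-x_*)$, the errors are independent $N(0,S)$, $\g<2/M$, and $x_0\ne x_*$ is fixed. If the initial step sizes and the cap are fixed and $u,d$ are chosen optimally for each $T$, this error is equivalent to $S\ln T/(8M^2T)$. If the initial step sizes and the cap are optimized too, it is equivalent to $S\ln\ln T/(4M^2T)$. Thus, already in this example, no choice of parameters gives the Robbins--Monro order $1/T$. On the other hand, with fixed initial step sizes, optimally tuned adaptation asymptotically halves the mean square error of the best deterministic geometric sequence of steps.
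\end{abstract}

\section{Introduction}

Suppose that a zero of a function $\varphi:\mathbb R\to\mathbb R$ is to be located from noisy measurements. Stochastic approximation does this by the iteration
\begin{equation}\label{alg}
x_t=x_{t-1}-\gam_{t-1}y_t,\qquad y_t=\varphi(x_{t-1})+\xi_t,\qquad t\ge1 .
\end{equation}
If $\varphi(x)=M(x-x_*)$ and the errors are independent, with mean zero and variance $S$, the Robbins--Monro steps $\gam_t=1/(M(t+1))$ give $\E(x_T-x_*)^2=S/(M^2T)$ \cite{RM}. Kesten \cite{K} proposed to let the signs of the measurements govern the step size; see also \cite{DJ}. In the training of neural networks this idea is used in multiplicative form \cite{SA,RB}. Plakhov and Cruz \cite{PC} studied the rule
\begin{equation}\label{rule}
\gam_t=\begin{cases}\min\{u\gam_{t-1},\g\}&\text{if }y_{t-1}y_t>0,\\ d\gam_{t-1}&\text{if }y_{t-1}y_t\le0,\end{cases}\qquad t\ge2,
\end{equation}
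where $0<d<1<u$. For atomless errors with median zero, and under conditions which include $\g<2/\sup|\varphi'|$, they proved that $x_t$ converges when $ud<1$ and diverges when $ud>1$. The limit lies in a set that shrinks to the zeros of $\varphi$ as $\ln u/\ln(1/d)\to1$. They observed that any precision can therefore be reached if one accepts slower convergence, but did not quantify the exchange.

The present paper determines how much precision $T$ measurements can buy, for a linear function and Gaussian errors. With optimal $u$ and $d$ and fixed initial step sizes, the mean square error exceeds that of Robbins and Monro by the factor $(\frac18+o(1))\ln T$. With all parameters optimal, the factor is $(\frac14+o(1))\ln\ln T$. The lower bounds cover all $0<d<1<u$, including $ud\ge1$, and all caps below $2/M$. The example satisfies the assumptions of \cite{PC}, so it limits every quantitative version of their theorem.

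The closest results known to us concern deterministic steps. Ge, Kakade, Kidambi and Netrapalli \cite{GKKN} obtained the order $\ln T/T$ for least squares with steps that are cut geometrically. Wang, Magn\'usson and Johansson \cite{WMJ} and Pan, Ye and Zhang \cite{PYZ} showed that this order is tight for the schedules they consider. Such bounds do not apply to (\ref{rule}), whose steps depend on the noise. This rule can stop near a good point and move away from a bad one, and we must show that such selection does not help.

Pflug \cite{Pf} proposed to use the negative correlation of successive measurements in the stationary regime. Pesme, Dieuleveut and Flammarion \cite{PDF} showed that his test needs about $\gam^{-2}$ measurements to detect it. The same scale explains the constant $\frac18$: the correlation can bring the step size down to about $T^{-1/2}$ at negligible cost, but no further.

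The theorem is stated in section 2 and proved in section 3.

\section{Setting of the problem and statement of the main result}

We study (\ref{alg}), (\ref{rule}) under the following assumptions.
\begin{description}
\item[A1] $\varphi(x)=M(x-x_*)$ with $M>0$, and $x_0\ne x_*$ is fixed.
\item[A2] The errors $\xi_t$ are independent $N(0,S)$, $S>0$.
\item[A3] The parameters are non-random, $0<d<1<u$, and $0<\gam_0,\gam_1\le\g<2/M$.
\end{description}

\begin{remark}
The parameters may depend on $T$, $M$, $S$, $x_0$ and $x_*$. Passing to $M(x_t-x_*)/\sqrt S$ and $M\gam_t$ reduces everything to $M=S=1$, $x_*=0$. This normalization is used from now on, except in the Theorem and the Corollary.
\end{remark}

Put
\[
\sigma=\tfrac12\ln(u/d),\qquad \eps=-\tfrac12\ln(ud),\qquad q_t=\sgn(y_{t-1}y_t).
\]
Then $|\eps|<\sigma$, and (\ref{rule}) becomes
\begin{equation}\label{log}
\ln\gam_t=\ln\gam_{t-1}+\sigma q_t-\eps-\lambda_t .
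\end{equation}
Here the truncation $\lambda_t\in[0,2\sigma]$ vanishes unless $\gam_t=\g$.

For comparison, take deterministic steps $\gam_t=\gam_0e^{-\eps t}$, with $\eps>0$ and fixed $\gam_0<2$. The error can tend to zero only if $\eps\to0$ and $\gam_T\to0$. In that case the identity $\gam_t=(1-e^{-\eps})\sum_{t\le i<T}\gam_i+\gam_T$ gives
\begin{equation}\label{det}
\E x_T^2\sim\sum_{t<T}\gam_t^2\prod_{t<i<T}(1-\gam_i)^2\sim\int_0^\infty(\eps v+\gam_T)e^{-2v}\,dv=\frac\eps4+\frac{\gam_T}2 .
\end{equation}
The minimum over $\eps$ is equivalent to $\ln T/(4T)$.

This suggests, for the moment only heuristically, that $4T\,\E x_T^2$ is the distance which $\ln\gam_t$ must cover by means of the drift $-\eps$. The step size must end near $1/T$. It must at some time be of order at least $\ln T/T$, so that $x_0$ is forgotten. The part of the way above $T^{-1/2}$ may be covered by means of the term $\sigma q_t$. The theorem confirms this picture.

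\medskip
\textbf{Theorem} \textit{Assume A1--A3, and put}
\[
L=\ln\max\bigl\{\ln T,\ \min\{M\gam_1T,\sqrt T\}\bigr\}.
\]
\textit{(a) As $T\to\infty$, uniformly over all parameters allowed by A3,}
\[
\E(x_T-x_*)^2\ge(1-o(1))\,\frac{SL}{4M^2T}.
\]
\textit{(b) Suppose that $M\g\le g_*$ for a fixed $g_*<2$, and that $M\gam_1T\ge(\ln T)(\ln\ln T)^2$. Take $u=e^{\sigma-\eps}$, $d=e^{-\sigma-\eps}$, where}
\begin{equation}\label{choice}
\eps=\frac{L+\sqrt L}{T},\qquad
\sigma=\begin{cases}2\eps&\text{if }M\gam_1\le T^{-1/2},\\ T^{-1/2}(\ln T)^{-2}&\text{otherwise.}\end{cases}
\end{equation}
\textit{Then $ud<1$ and $\E(x_T-x_*)^2=(1+o(1))\,SL/(4M^2T)$.}
\medskip

Always $\ln\ln T\le L\le\frac12\ln T$. Taking first a fixed $\gam_1$, and then the least $\gam_1$ permitted in (b), we obtain the following.

\medskip
\textbf{Corollary} \textit{Assume A1--A3. For fixed $\gam_0,\gam_1,\g$,}
\[
\inf_{u,d}\E(x_T-x_*)^2\sim\frac{S\ln T}{8M^2T}.
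\]
\textit{If all five parameters are free, then}
\[
\inf_{u,d,\gam_0,\gam_1,\g}\E(x_T-x_*)^2\sim\frac{S\ln\ln T}{4M^2T}.
\]

\begin{remark}
The results concern the last iterate and parameters that stay constant during the run. Nothing is claimed about averaged iterates, or about the constants for other noise distributions. The proof gives no useful rate for the terms $o(1)$.
\end{remark}

\section{Proof of theorem}

The proof consists of twelve lemmas. Lemmas 1--4 are general estimates. Lemmas 5--10 give the lower bound: they exclude first large and then moderate values of $\sigma$ and $|\eps|$, and then compute the constant. Lemmas 11 and 12 prepare the upper bound.

All parameters are regarded as functions of $T$, and $T$ is large. Positive constants $c,C$ depend only on $x_0$ and, in part (b), on $g_*$. An event holds \emph{w.h.p.} if its probability tends to 1. It holds \emph{w.o.p.} (with overwhelming probability) if it fails with probability $O(T^{-k})$ for every $k$. Time intervals consist of integers, and $\F_t=\sigma(\xi_1,\dots,\xi_t)$.

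We use three standard inequalities.
\begin{itemize}
\item If martingale differences $\Delta_t$ satisfy $\E[e^{\theta\Delta_t}|\F_{t-1}]\le e^{\theta^2v_t/2}$ for all $\theta$, with $v_t$ predictable, then
\[
\P\Bigl(\exists t:\ \Bigl|\sum_{i\le t}\Delta_i\Bigr|\ge z,\ \sum_{i\le t}v_i\le v\Bigr)\le2e^{-z^2/(2v)}.
\]
We call this the exponential inequality.
\item If $|\Delta_t|\le K$ and $v_t$ are the conditional variances, the same probability is at most $2e^{-z^2/(2v+2Kz)}$ (Freedman \cite{F}).
\item A $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by $z$ or more with probability at most $2e^{-z^2/(2K^2)}$.
\end{itemize}

Denote
\begin{gather*}
\Gamma(a,b)=\sum_{a\le t<b}\gam_t,\qquad Q(a,b)=\sum_{a\le t<b}\gam_t^2,\\
\Xi(a,b)=\sum_{a\le t<b}\gam_t\xi_{t+1},\qquad\Lambda(a,b)=\sum_{a<t\le b}\lambda_t,\\
R_t=\sum_{i=2}^t\sgn(\xi_{i-1}\xi_i),\qquad X_t=\sigma R_t-\eps t,\\
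\Theta=\sigma\sqrt T+|\eps|T,\qquad\omega=\sigma T^{1/3}\ln T .
\end{gather*}
For $a\ge1$, the process $(R_t-R_a)_{t\ge a}$ is a simple random walk independent of $\F_a$.

Let $G(z)=\E\sgn(z+\xi_1)$, so that $G(0)=0$ and $0\le G'\le1$. One has $\E[q_t|\F_{t-2}]=\Psi(x_{t-2},\gam_{t-2})$, where
\[
\Psi(x,\gam)=\E\sgn(yy')=\E[\sgn(y)\,G(x-\gam y)],\qquad y=x+\xi_1,\quad y'=x-\gam y+\xi_2 .
\]
This function satisfies
\begin{equation}\label{psi}
|\partial_\gam\Psi|\le1+|x|,\quad|\Psi|\le x^2+\gam(1+|x|),\quad\Psi\ge-7\gam,\quad|\partial_x\Psi|\le C|x| .
\end{equation}
The first bound follows by differentiation. Since $\Psi(x,0)=G(x)^2$, it implies the second, and the third for $|x|\le6$. The third is trivial for $\gam\ge\frac12$. If $|x|>6$ and $\gam<\frac12$, then $y$ and $y'$ both have the sign of $x$ with probability above $\frac12$, so $\Psi\ge0$. Finally, $\Psi$ is even in $x$, and $|\partial_x^2\Psi|\le\E|(\xi_1+\xi_2)^2-2|$ by differentiating the density of $(y,y')$.

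Apply the exponential inequality to $q_t-\E[q_t|\F_{t-2}]$, separately for even and odd $t$. With (\ref{log}) it gives, for all $1\le a<b\le T$,
\begin{equation}\label{drift}
\Bigl|\ln\frac{\gam_b}{\gam_a}+\Lambda(a,b)+\eps(b-a)-\sigma\sum_{a\le t<b}\Psi(x_t,\gam_t)\Bigr|\le\zeta\sigma\sqrt T,
\end{equation}
where $\P(\zeta>z)\le Ce^{-cz^2}$.

Call $[a,b)$ \emph{quiet} if $|x_t|\le T^{-1/3}$ on it and $\Gamma(a,b)\le T^{1/3}$.

\begin{lemma}
W.o.p.\ the following hold for all $0\le a<b\le T$.

(i) $|\xi_b|\le\ln T$ and $|\Xi(a,b)|\le\sqrt{Q(a,b)}\,\ln T+1/T$.

(ii) If $\gam_t\le g$ on $[a,b)$, where $T^{-2}\le g\le\frac12$, then
\[
|x_b|\le e^{-\Gamma(a,b)}|x_a|+\rho,\qquad|x_a|\le e^{2\Gamma(a,b)}(|x_b|+\rho),
\]
with $\rho=\min\{C\sqrt g\ln T,\ \max_{a\le t<b}|\Xi(t,b)|\}$.

(iii) If $a\ge1$ and $[a,b)$ is quiet, then
\[
|\ln(\gam_b/\gam_a)+\Lambda(a,b)-(X_b-X_a)|\le\omega .
\]
\end{lemma}

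\textit{Proof.} For (i), use the exponential inequality for each $a$ and each $v=2^kT^{-3}\le8T$, $k\ge0$.

For (ii), put $P_t=\prod_{t\le i<b}(1-\gam_i)$, so that $e^{-2\Gamma(t,b)}\le P_t\le e^{-\Gamma(t,b)}$. Summation by parts gives
\begin{equation}\label{abel}
P_ax_a-x_b=P_a\,\Xi(a,b)+\sum_{a\le t<b}(P_{t+1}-P_t)\,\Xi(t,b).
\end{equation}
The right side is a convex combination of the $\Xi(t,b)$. Its modulus is also at most $C\sqrt g\ln T$, by (i) and the bounds $Q(t,b)\le g\Gamma(t,b)$ and $P_{t+1}-P_t\le2\gam_te^{-\Gamma(t,b)}$.

For (iii), fix $a$ and consider the differences $q_t-(R_t-R_{t-1})$, $t\ge a+2$, as long as $[a,t-1)$ is quiet. Given $\F_{t-2}$, such a difference has mean of modulus at most $x_{t-2}^2+2\gam_{t-2}$, and is non-zero with probability at most $C(|x_{t-2}|+\gam_{t-2})$. The means therefore add up to $O(T^{1/3})$, and the variances to $O(T^{2/3})$. Freedman's inequality, for even and for odd $t$, bounds all partial sums by $T^{1/3}\ln T-2$ w.o.p. The term $t=a+1$ adds at most 2. \hfill$\Box$

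\begin{lemma}
For $1\le a\le b\le T$,
\[
\ln\gam_b\ge\ln\min\{\gam_a,T^{-1/2}\}-T\max\{\eps,0\}-(\zeta+8)\sigma\sqrt T .
\]
\end{lemma}

\textit{Proof.} Let $a'$ be the last time in $[a,b]$ with $\gam_{a'}\ge\min\{\gam_a,T^{-1/2}\}$. Then $\Lambda(a',b)=0$, and (\ref{psi}) gives $\sum_{a'\le t<b}\Psi(x_t,\gam_t)\ge-1-7\sqrt T$. Now use (\ref{drift}). \hfill$\Box$
\medskip

Denote
\[
r=L/\sqrt T,\qquad B=\lceil L^8\rceil,\qquad m=T/B,\qquad t_j=\lfloor jm\rfloor .
\]
For $1\le j\le B$, \emph{block} $j$ is the interval $[t_{j-1},t_j)$. It is \emph{active} if $Q(t_{j-1},t_j)\ge1/m$. The next lemma shows that activity spreads the iterate over much more than $[-r,r]$, even when the signs of the measurements are given. Its proof is an integration by parts of the Cram\'er--Rao type, carried out inside each orthant.

\begin{lemma}
Let $0\le a<b\le T$ and $b-a\le3m$. Let $\chi\in[0,1]$ be determined by $\F_a$ and the signs of $y_{a+1},\dots,y_b$, and let $\chi=0$ whenever $Q(a,b)<1/m$. Then
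\[
\E[\chi;\ |x_b|\le3r]\le\frac CL\,\E[\chi;\ |x_b|\le2/\sqrt m]+Ce^{-cL^2}.
\]
\end{lemma}

\textit{Proof.} Given $\F_a$, the vector $(y_{a+1},\dots,y_b)$ has density $p$ proportional to $\exp(-\frac12\sum\xi_t^2)$, where $\xi_t=y_t-x_a+\sum_{a<i<t}\gam_{i-1}y_i$. On each orthant, $\chi$ and the step sizes are constant. For a vector field $V$ on an orthant put
\[
D_t=\sum_{a<i\le t}\gam_{i-1}V_i,\qquad\delta=\sum_{a<t\le b}\xi_t(V_t+D_{t-1})-\operatorname{div}V .
\]
Then $\partial_Vx_b=-D_b$ and $\operatorname{div}(pV)=-p\delta$. Put $h=1/(L\sqrt m)$. We choose $V$ in one of two ways.

Suppose first that $\gam_{k-1}>h$ for some $k\in(a,b]$, and take the least such $k$. Let $V_k=\sgn(y_k)/(m\gam_{k-1})$, the other components being zero. This field points into the orthant, $|D_b|=1/m$, and
\[
|\delta|=\frac1m\Bigl|\frac{\xi_k}{\gam_{k-1}}+\sum_{k<t\le b}\xi_t\Bigr| .
\]
Since $k$ is predictable, this is the modulus of a conditionally centered Gaussian variable with variance at most $CL^2/m$.

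On the other orthants let $V_t=c_t\psi(y_t)$, where
\[
\psi(y)=\min\{|y|,1\},\qquad c_t=\gam_{t-1}\,\I\bigl(\gam_{t-1}\le h,\ Q(a,t-1)<1/m\bigr).
\]
This field is tangent to the faces. The $c_t$ are predictable and $\sum c_t^2\le2/m$. Further, $D_t=\sum_{i\le t}c_i^2\psi(y_i)\le2/m$, and
\[
\delta=\sum_t\bigl[c_t\bigl(\xi_t\psi(y_t)-\psi'(y_t)\bigr)+D_{t-1}\xi_t\bigr].
\]
Regard these formulas as defined on the whole probability space. By Gaussian integration by parts, the last sum is a martingale. Its increments are bounded by $(c_t+2/m)(1+|\xi_t|)$, so the exponential inequality applies with $v=C/m$. On an orthant of this second kind with $\chi\ne0$ one has $\sum c_t^2\ge1/m$. Also $\E[\psi(y_t)|\F_{t-1}]\ge\E\psi(\xi_1)>\frac12$, and $\sum c_t^4\le2/(Lm)^2$.

Applying the exponential inequality to $\delta$ and to $D_b$, we get for the two kinds of orthants together
\begin{equation}\label{tails}
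\P\Bigl(\chi\ne0,\ |D_b|<\frac1{4m}\Bigr)\le Ce^{-cL^2},\qquad
\E\Bigl[|\delta|;\ |\delta|>\frac{L^2}{\sqrt m}\Bigr]\le\frac{Ce^{-cL^2}}{\sqrt m}.
\end{equation}

Let $f\ge0$ be continuous, vanish outside $[-3r,2/\sqrt m]$, have slope 1 on $[-3r,3r]$, and be linear on $[3r,2/\sqrt m]$. On an orthant with $\chi\ne0$ the sign $\kappa=-\sgn D_b$ is constant. The outward flux of $f(\kappa x_b)pV$ is non-positive, so
\[
\int f'(\kappa x_b)\,|D_b|\,p\le\int f(\kappa x_b)\,\delta\,p .
\]
Multiply by $\chi$, sum over the orthants, and average over $\F_a$. This gives
\[
\E[\chi|D_b|;\ |x_b|\le3r]\le6r\,\E\bigl[\chi(|\delta|+\sqrt m\,|D_b|);\ |x_b|\le2/\sqrt m\bigr].
\]
The lemma follows from (\ref{tails}) and $r\sqrt m\,L^2\le1/L$. \hfill$\Box$
\medskip

When $\Theta$ is not too large, the step sizes can be separated from the noise that moves $x_t$. Put $n_0=\lfloor T^{0.95}\rfloor$. The positive integers $T-in_0$, $i\ge0$, are called \emph{nodes}. The intervals $(a,a+n_0]$ between consecutive nodes are called \emph{cells}.

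Take an independent copy $\tilde\xi$ of the sequence $\xi$. In each cell, exchange the arithmetic means of $\xi$ and $\tilde\xi$, keeping the deviations from the means. This turns $(\xi,\tilde\xi)$ into a pair $(\xi',\eta)$ with the same law. On each cell, $\xi'-\xi$ is constant and $\sum\eta_t=\sum\xi_t$. Define $X'$ from $\xi'$ as $X$ was defined from $\xi$. Let $\G_t$ be generated by the whole sequence $\xi'$ and by $\eta_1,\dots,\eta_t$. Then $\F_a\subset\G_a$ for each node $a$.

For a node $a$ and $t\ge a$ denote
\begin{gather*}
\gam_t^a=\gam_ae^{X_t'-X_a'},\qquad\Gamma_t^a=\sum_{t\le i<T}\gam_i^a,\\
\bar x_a=x_a\prod_{a\le t<T}(1-\gam_t^a),\qquad W_a=\sum_{a\le t<T}(\gam_t^a)^2e^{-2\Gamma_t^a}.
\end{gather*}
Put $\ell=e^{L/1000}/T\le T^{-0.9995}$. The node $a$ is \emph{good} if $|x_a|\le T^{-0.49}$ and $\gam_t^a\le\ell$ on $[a,T]$. This event belongs to $\G_a$.

\begin{lemma}
Let $\Theta\le\ln^{65}T$ and $\g\ge3\ell$.

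(i) W.o.p.\ $\max_{t\le T}|X_t-X_t'|\le T^{-0.1}$, and $\gam_t=\gam_t^a(1+O(T^{-0.1}))$ on $[a,T]$ for each good node $a$.

(ii) If $\tau$ is a $(\G_t)$-stopping time whose finite values are good nodes, then
\[
\E[x_T^2;\tau<\infty]^{1/2}=(1+o(1))\,\E[\bar x_\tau^2+W_\tau;\tau<\infty]^{1/2}+O(T^{-0.51}).
\]
\end{lemma}

\textit{Proof.} (i) On a given cell $\xi'=\xi+z$, where $|z|\le T^{-1/3}$ w.o.p. For a fixed such $z$, the proof of Lemma 1(iii), with $x_t\equiv z$ and $\gam_t\equiv0$, shows that the increments of $X$ and $X'$ in this cell differ by at most $\omega$ w.o.p. Given $\xi$, the actual shift $z$ has density at most $\sqrt{n_0}$. Integrating over $z$ therefore gives the same conclusion for the actual shift. There are at most $2T^{0.05}$ cells and $\omega\le T^{-1/6+o(1)}$, which proves the first claim.

Let $a$ be good. As long as the steps after $a$ stay below $2\ell$, Lemma 1(ii) gives $|x_t|\le2T^{-0.49}$. Then the interval is quiet and no truncation occurs. Lemma 1(iii) and induction on $t$ prove the second claim.

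(ii) For a good node $a$ put $x_a'=x_a$ and $x_{t+1}'=(1-\gam_t^a)x_t'-\gam_t^a\eta_{t+1}$. Given $\G_a$, the variable $x_T'$ has mean $\bar x_a$. Its variance is $(1+o(1))W_a$, since $T\ell^2\to0$.

Let $[t]$ be the last node not exceeding $t$, and write
\[
\gam_t\xi_{t+1}-\gam_t^a\eta_{t+1}=(\gam_t-\gam_{[t]})\xi_{t+1}+(\gam_{[t]}-\gam_t^a)\eta_{t+1}+\gam_{[t]}(\xi_{t+1}-\eta_{t+1}).
\]
W.o.p.\ $X'$ oscillates by at most $T^{-0.02}$ between consecutive nodes. The first two terms are martingale differences, for $(\F_t)$ and $(\G_t)$ respectively, and by (i) their coefficients are $O(\ell T^{-0.02})$. The third term sums to zero over each cell, and to $O(\ell\sqrt{n_0}\ln T)$ over a part of a cell. So w.o.p.\ all partial sums of the left side are $O(\ell T^{0.48}\ln T)=O(T^{-0.51})$.

Also $\sum|\gam_t-\gam_t^a||x_t|=O(T^{-0.58})$. Summation by parts as in (\ref{abel}) now gives $|x_T-x_T'|=O(T^{-0.51})$ w.o.p., for all good $a$. The fourth moments of $x_T$ and $x_T'$ are polynomial in $T$, so the exceptional event is negligible in mean square. \hfill$\Box$
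\medskip

In Lemmas 5--10 we work along a sequence of horizons and parameters for which
\begin{equation}\label{H}
\E x_T^2\le L/(4T).
\end{equation}
Let $H_j$ be the event that all blocks after the $j$th are inactive and $|x_t|\le B/\sqrt T$ on $[t_j,T]$. On $H_j$ the interval $[t_j,T)$ is quiet, since an inactive block has $\Gamma\le2$.

\begin{lemma}
One has $T\g\ge e^L/10$, and w.h.p.:

(i) $|x_T|\le r$ and $|x_1|\ge T^{-0.01}$;

(ii) $\gam_t\ge e^L/(10T)$ for some $1\le t\le T$;

(iii) $|x_t|\le C(|x_{t'}|+L/\sqrt m)$ whenever $t,t'\in[t_{j-1},t_j]$ and block $j$ is inactive;

(iv) $H_{B-1}$ holds.
\end{lemma}

\textit{Proof.} The bound on $x_T$ follows from (\ref{H}). The variable $x_1=(1-\gam_0)x_0-\gam_0\xi_1$ is close to $x_0\ne0$ w.h.p.\ if $\gam_0\le T^{-0.005}$, and otherwise has density at most $T^{0.005}$. This proves (i).

If $e^L>\ln T$, then (ii) holds with $t=1$. If $e^L=\ln T$ and (ii) fails, Lemma 1(ii) gives $|x_1|\le T^{1/5}(|x_T|+T^{-1/2}\ln^2T)$, contrary to (i). The bound on $\g$ follows from (ii).

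By the exponential inequality, outside an event of probability $2Be^{-L^2/8}$ one has $|\Xi|\le L/\sqrt m$ on all subintervals of inactive blocks. Lemma 1(ii) then gives (iii). Lemma 3, with $\chi$ the indicator that block $B$ is active, shows together with (i) that this block is inactive w.h.p. Now (iii) gives (iv). \hfill$\Box$

\begin{lemma}
If $\Theta\ge B^8$, then w.h.p.\ $\Lambda(t_j,T)\le\Theta/B^5$ for every $j\ge1$ for which $H_j$ holds.
\end{lemma}

\textit{Proof.} Put $\beta=\min\{\sigma,1\}$, $\mu=\max\{-\eps,0\}/\sigma$ and $\nu=\sqrt T+\mu T\le\Theta/\sigma$. We first show that
\begin{equation}\label{cap}
T\g^2\nu\ge B^{10}\beta .
\end{equation}
Suppose that this fails along a subsequence. Then $\g^2\le B^{10}T^{-3/2}$ and $\mu\le B^{10}/(T\g)^2\to0$. Put $\Delta=B^{12}/\sqrt T$. Let $a$ be the first time with $|x_a|\le\Delta$, and $b$ the first later time with $|x_b|>2\Delta$, both truncated at $T$. W.h.p.\ $\Delta/2\le|x_a|\le\Delta$, by Lemma 5(i) and $\g\ln T=o(\Delta)$.

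Define $Z_a=0$ and $Z_t=\max\{Z_{t-1}-q_t-\mu,0\}$. By (\ref{log}), $\gam_t\le\g e^{-\beta Z_t}$. For $a<t\le b$ one has $|\E[q_t|\F_{t-1}]|=|G(x_{t-1})|\le2\Delta$. Hence $\E Z_b\le C(\sqrt T+T\Delta)$.

Let $f(z)=z+e^{-\beta z}/\beta$ for $z\ge0$, and $f(z)=f(0)$ for $z<0$. This function is convex and $0\le f'\le1$. Since $Z$ rises by at least $\frac12$ when $q_t=-1$,
\[
\E[f(Z_t)-f(Z_{t-1})|\F_{t-1}]\ge c\beta e^{-\beta Z_{t-1}}-\mu-2\Delta,\qquad a<t\le b .
\]
Summing, we get $\E\Gamma(a,b)\le CB^{12}\g\nu/\beta\le CB^{22}/(T\g)\to0$. Consequently $\E Q(a,b)\le CB^{22}/T=o(\Delta^2)$, and $\E|x_b-x_a|=o(\Delta)$. So w.h.p.\ $b=T$ and $|x_T|\ge\Delta/4>r$. This contradiction proves (\ref{cap}).

Put $\beta'=\beta+\mu+B/\sqrt T$. Since $T\g^2\nu=(T\g)^2(T^{-1/2}+\mu)$, Lemma 5 and (\ref{cap}) give $B^{10}\beta'\le2T\g^2\nu$. Fix $j$. Let $s$ be the first $t\ge t_j$ with $|x_t|>B/\sqrt T$ or $Q(t_j,t+1)>B^2/T$, truncated at $T$. On $H_j$ one has $s=T$.

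If $\sigma\le1$, use
\[
\gam_t^2+2\g^2\lambda_t\le\gam_t^2e^{2\lambda_t}=\gam_{t-1}^2e^{2\sigma q_t-2\eps}.
\]
For $t_j<t\le s$ the right side has conditional mean at most $\gam_{t-1}^2(1+C\sigma\beta')$. Summing gives $\E\Lambda(t_j,s)\le1+C\sigma\beta'B^2/(T\g^2)$. If $\sigma>1$, counting the times with $\gam_t=\g$ gives $\Lambda(t_j,s)\le2\sigma(1+B^2/(T\g^2))$.

In both cases $\E\Lambda(t_j,s)\le C\Theta/B^8$. Apply Markov's inequality and sum over $j$. \hfill$\Box$

\begin{lemma}
$\Theta<B^8$ for large $T$.
\end{lemma}

\textit{Proof.} Suppose that $\Theta\ge B^8$ along a subsequence. Put $\ell_0=1/(T\ln T)$, and for $j\ge1$ let
\[
F_j=\{\ln\gam_{t_j}+X_t-X_{t_j}\le\ln\ell_0-\omega\ \text{ for all }t_j\le t<T\}.
\]
In particular $F_B$ is the sure event.

\textit{Step 1. W.h.p., $H_j$ implies $F_{j+1}$ for all $1\le j<B$.} We work on the events of Lemmas 1, 5 and 6, and may take $j\le B-2$. On $H_j$,
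\begin{equation}\label{top}
\ln(T\gam_t)\le2\Theta/B^5,\qquad t_j\le t<T .
\end{equation}
This is trivial if $\Theta\ge B^5\ln T$. Otherwise $\omega\le1$, and w.o.p.\ $X$ oscillates by at most 1 on all intervals of length $n=\lfloor T/(\Theta\ln T)^2\rfloor$. Lemmas 1(iii) and 6 then give
\[
n\gam_t^2e^{-4-2\Theta/B^5}\le Q(t_j,T)\le B^2/T .
\]
This implies (\ref{top}), because $\ln\ln T\le L$ and $\Theta\ge B^8$.

Put $w=\Theta/B^4$ and
\[
Y_j=\ln(T\gam_{t_j})+\max_{t_{j+1}\le t<T}(X_t-X_{t_j}).
\]
Both $\omega$ and $\ln\ln T$ are $o(w)$. By (\ref{top}) and Lemmas 1(iii) and 6, $Y_j\le w$ on $H_j$. If moreover $F_{j+1}$ fails, Lemma 1(iii) gives $Y_j\ge-w$. So it suffices to exclude $H_j\cap\{|Y_j|\le w\}$.

Suppose that $\sigma\sqrt T\ge\Theta/B^2$. The variable $Y_j$ is the sum of $\sigma(R_{t_{j+1}}-R_{t_j})$ and a variable independent of it. Hence
\[
\P(|Y_j|\le w)\le C(1+w/\sigma)/\sqrt m\le CB^{-3/2},
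\]
and the sum over $j$ tends to zero.

Suppose that $\sigma\sqrt T<\Theta/B^2$. Then $|\eps|(t_{j+1}-t_j)\ge\Theta/(3B)$. W.h.p.\ both $(\zeta+8)\sigma\sqrt T$ and the oscillation of $\sigma R$ on $[1,T]$ are below $\Theta/B^{3/2}$. If $\eps>0$, (\ref{top}) gives $Y_j<-w$ on $H_j$. Let $\eps<0$. On $H_j$ one has $\gam_a\ge1/T$ for some $1\le a\le t_j$, since otherwise Lemma 1(ii) contradicts $|x_1|\ge T^{-0.01}$. Lemma 2 gives $\ln(T\gam_{t_j})\ge-\Theta/B^{3/2}$, and so $Y_j>w$. Step 1 is complete.

\textit{Step 2.} Suppose that $F_j$ and the event of Lemma 1 hold, and that $|x_{t_j}|\le B/\sqrt T$. By Lemma 1(ii), (iii) and induction, $[t_j,T)$ is quiet and $\gam_t\le\ell_0$ on it. So all blocks after the $j$th are inactive. If also $|x_T|\le r$, Lemma 1(i), (ii) gives $|x_{t_j}|\le3r$.

\textit{Step 3.} Let $J$ be the least $j$ for which $H_j$ holds. W.h.p.\ $1\le J<B$, the event $F_{J+1}$ holds, and $|x_{t_{J+1}}|\le3r$. Block $J$ is then active, since otherwise two applications of Lemma 5(iii) would give $H_{J-1}$. Let $A_j$ be the event that block $j-1$ is active. We have shown that
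\[
1-o(1)\le\sum_{j=2}^B\P(A_j\cap F_j,\ |x_{t_j}|\le3r).
\]
The probability $\P(F_j|\F_{t_j})$ is a function of $\gam_{t_j}$ alone. So Lemma 3 applies on $[t_{j-2},t_j]$ with $\chi=\I(A_j)\P(F_j|\F_{t_j})$, and gives
\[
1-o(1)\le\frac CL\sum_{j=2}^B\P(A_j\cap F_j,\ |x_{t_j}|\le2/\sqrt m).
\]
By Step 2, w.o.p.\ the $j$th event in this sum forces the last active block to have number $j-1$ or $j$. The sum is therefore at most $2+o(1)$. This contradicts $L\to\infty$. \hfill$\Box$
\medskip

Thus $\Theta\le L^{65}$, and Lemma 4 is applicable. Put $\ell_1=L^{150}/T$, so that $\ell_1=o(\ell)$.

\begin{lemma}
W.h.p.\ there is a good node $a$ such that $\gam_t\le\ell_1$ on $[a,T]$ and $\Gamma(a,T)\ge\sqrt L$.
\end{lemma}

\textit{Proof.} W.h.p.\ $X$ oscillates by at most 1 on all intervals of length $n=\lfloor T/L^{140}\rfloor$ in $[1,T]$. On a quiet interval of this length the step size cannot pass between the levels $\ell_1/100$ and $\ell_1/2$. This follows from Lemma 1(iii), since there is no truncation below $\ell_1$. So if $\gam_t\ge\ell_1/2$ at some point of such an interval, endpoints included, its steps sum to at least $L^9$.

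By Lemma 5(iv), it follows that $\gam_t<\ell_1/2$ on $[t_{B-1},T]$. Let $b\ge1$ be the least time such that $\gam_t\le\ell_1$ on $[b,T]$ and $\Gamma(b,T)\le2\sqrt L$. Then $b\le t_{B-1}$. By Lemma 1(ii),
\[
|x_t|\le e^{4\sqrt L}\bigl(r+C\sqrt{\ell_1}\ln T\bigr)\le T^{-0.49},\qquad b\le t\le T .
\]
Hence $b>1$ and $[b,T)$ is quiet. By the first paragraph $\gam_b<\ell_1/2$, and so $\gam_{b-1}\le\ell_1$. Minimality of $b$ gives $\Gamma(b-1,T)>2\sqrt L$.

Let $a$ be the first node with $a\ge b$. Since $n_0\ell_1\to0$, one has $\Gamma(a,T)\ge\sqrt L$. Lemmas 1(iii) and 4(i) give $\gam_t^a\le2\ell_1$ on $[a,T]$, so $a$ is good. \hfill$\Box$

\begin{proposition}
Let $N=(\sigma^2+|\eps|)T$ satisfy $L\le N\le L^{131}$. Then w.h.p., for all $1\le a<T$,
\[
\sum_{a\le t<T}e^{2X_t}\ge L^{-1/20}\,\frac NT\Bigl(\sum_{a\le t<T}e^{X_t}\Bigr)^2 .
\]
\end{proposition}

\textit{Proof.} Put $n=\lfloor T/N\rfloor$, $U_i=X_{1+in}$, $h=\ln N$ and $k=\lceil C_1h^2\rceil$, where $C_1$ is a large constant. We claim that with probability at least $c$,
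\begin{equation}\label{escape}
U_k-U_0>2h\qquad\text{or}\qquad U_i-U_0<-2h\ \text{ for all }i\ge k .
\end{equation}
Indeed, $p=kn$ satisfies $\sigma\sqrt p+|\eps|p\ge\sqrt k/2$. Suppose that $\eps p\ge4\sigma\sqrt p$. Doob's inequality for the reversed martingale $R_{1+t}/t$ shows that, with probability at least $\frac34$, $X_{1+t}-X_1\le-\eps t/2$ for all $t\ge p$. Suppose instead that $\eps p<4\sigma\sqrt p$. With probability at least $c$ one has $R_{1+p}\ge9\sqrt p$, and then $U_k-U_0\ge\sigma\sqrt p+|\eps|p$. This proves (\ref{escape}).

For fixed $i$, count the indices $i'\ge i$ with $U_{i'}\ge U_i-h$ that occur before $U$ first exceeds $U_i+h$ after time $i$. By (\ref{escape}) and the strong Markov property, their number exceeds $jk$ with probability at most $(1-c)^j$. So w.h.p.\ it is at most $\ln^4L$ for every $i\le2N$. Also, w.h.p.\ $X$ oscillates by at most $z=(\ln L)^{2/3}$ on each segment $[1+in,1+(i+1)n]$, $i\le2N$.

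If $T-a\le3n$, the assertion follows from the Cauchy--Schwarz inequality. Otherwise let $U^*$ be the largest $U_i$ among the segments meeting $[a,T)$. At most $\ln^4L$ of these segments have $U_i\ge U^*-h$, as is seen by counting from the first of them. The maximizing segment or one of its neighbors lies inside $[a,T)$. Therefore
\[
\sum_{a\le t<T}e^{X_t}\le ne^{U^*+z}(\ln^4L+3),\qquad\sum_{a\le t<T}e^{2X_t}\ge ne^{2U^*-4z}.
\]
Since $e^z=L^{o(1)}$, the assertion follows. \hfill$\Box$

\begin{lemma}
$(\sigma^2+|\eps|)T\le L^{1.1}$ for large $T$, and $\eps T\ge(1-o(1))L$.
\end{lemma}

\textit{Proof.} Suppose that the first claim fails along a subsequence. Let $\tau$ be the first good node. By Lemmas 8 and 4(i), w.h.p.\ $\tau$ is finite and $\Gamma_\tau^\tau\ge\sqrt L/2$. Choose $t\ge\tau$ with $1\le\Gamma_t^\tau\le2$. Proposition 1, applied to $X'$, gives w.h.p.
\[
W_\tau\ge e^{-4}\sum_{t\le i<T}(\gam_i^\tau)^2\ge e^{-4}L^{1.05}/T .
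\]
By Lemma 4(ii), this contradicts (\ref{H}).

Now apply Lemma 2 from the time given by Lemma 5(ii) up to time $T$. Since $\gam_T\le\ell_1$ w.h.p., we get w.h.p.
\[
150\ln L\ge L-\ln10-T\max\{\eps,0\}-(\zeta+8)L^{0.55}.
\]
This proves the second claim. \hfill$\Box$
\medskip

The variance $\sigma^2$ may still be much larger than $\eps$, so (\ref{det}) cannot be used directly. We replace it by a bound on occupation times, based on Lindley's identity for the maximum of a random walk. Put $\phi(z)=\exp(2z-2e^z)$, so that $\int\phi=\frac14$.

\begin{proposition}
Let $\eps>0$, let $U_t$ be a random walk from $0$ with equiprobable steps $\pm\sigma-\eps$, and let $c_0\ge c_1\ge\dots\ge c_n$ be real numbers. Then
\[
\E\sum_{t=0}^n\phi(U_t+c_t)\le\frac{e^{4\sigma}}{4\eps}.
\]
\end{proposition}

\textit{Proof.} Let $Z=\sup_{t\ge0}U_t$, which has finite mean, and let $\theta$ be an independent step. Then $(\theta+Z)^+$ has the law of $Z$. Hence $\E(\theta+Z)^-=\eps$. The function $f(z)=\E\int_{-\infty}^{z+Z}\phi$ is increasing and takes values in $[0,\frac14]$. Since $(\theta+Z)^-\le2\sigma$, and $\phi(z-v)\ge e^{-2v}\phi(z)$ for $v\ge0$,
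\[
f(z)-\E f(z+\theta)=\E\int_{z-(\theta+Z)^-}^z\phi\ \ge\ \eps e^{-4\sigma}\phi(z).
\]
Thus, with $c_{n+1}=c_n$,
\[
\E f(U_t+c_t)-\E f(U_{t+1}+c_{t+1})\ge\eps e^{-4\sigma}\,\E\phi(U_t+c_t).
\]
Sum over $t$. \hfill$\Box$

\begin{lemma}
$\E x_T^2\ge(1-o(1))\,\eps/4$.
\end{lemma}

\textit{Proof.} Let $\tau_0$ be the first node $a$ with $|x_a|\le T^{-0.49}$ and $\gam_a\le\ell_1$. It is an $(\F_t)$-stopping time. Put $\tau=\tau_0$ if this node exists and is good, and $\tau=\infty$ otherwise. By Lemma 9, w.h.p.\ $X_t'-X_{t'}'\le L^{0.6}$ for all $t'\le t\le T$. With Lemmas 8 and 4(i), this shows that w.h.p.\ $\tau=\tau_0<\infty$ and $\Gamma_\tau^\tau\ge\sqrt L/2$.

Write $g_t=\gam_t^{\tau_0}$ and $\Gamma_t=\Gamma_t^{\tau_0}$. From $g_t^2\ge2\eps g_t\Gamma_t-\eps^2\Gamma_t^2$ we get
\begin{equation}\label{lin}
W_{\tau_0}\ge2\eps\sum_{\tau_0\le t<T}g_t\Gamma_te^{-2\Gamma_t}-\eps^2\sum_{\tau_0\le t<T}\phi(\ln\Gamma_t).
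\end{equation}
The first sum is non-negative. W.h.p.\ it equals $\frac14+o(1)$, being a Riemann sum for $\int_0^\infty ve^{-2v}\,dv$.

To bound the mean of the second sum, condition on $\F_{\tau_0}$. Then $X_t'-X_{\tau_0}'$ is a fresh random walk, and
\[
\ln\Gamma_t=\ln g_t+\ln\sum_{t\le i<T}e^{X_i'-X_t'} .
\]
For each $t$ the two terms are independent. So the mean of the sum is unchanged if the second term is replaced by $\ln\sum_{0\le i<T-t}e^{\hat U_i}$, where $\hat U$ is a single independent copy of the walk. This expression decreases in $t$. Conditioning on $\hat U$ and using Proposition 2, we bound the mean by $e^{4\sigma}/(4\eps)$.

Since $\sigma\to0$, (\ref{lin}) gives $\E[W_\tau;\tau<\infty]\ge(\frac12-\frac14-o(1))\eps$. It remains to apply Lemma 4(ii). \hfill$\Box$
\medskip

We now drop (\ref{H}) and assume the hypotheses of part (b), with the parameters (\ref{choice}). Since $\g\le g_*<2$, one has $|1-\gam_t|\le1-c\gam_t$, and so $|x_t|\le C\ln T$ for all $t\le T$ w.o.p. Together with Lemma 1(ii), this shows that w.o.p., for all $g\ge T^{-2}$,
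\begin{equation}\label{forget}
|x_b|\le e^{-\Gamma(a,b)}|x_a|+C\sqrt g\ln T\qquad\text{if }\gam_t\le g\text{ on }[a,b).
\end{equation}
Also, the right side of (\ref{drift}) is at most $1/\ln T$ w.o.p. Call a time $a\ge1$ \emph{settled} if $|x_a|\le\sqrt{\gam_a}\ln^2T$.

\begin{lemma}
W.o.p.\ the following holds for every settled $a\le T/2$ with $g:=\gam_a\ge T^{-0.6}$. Put $n=\lceil T^{0.01}/g\rceil$. Then $\gam_t=g(1+O(T^{-0.1}))$ on $[a,a+n]$, the time $a+n$ is settled, and
\[
\sum_{a\le t<a+n}\Psi(x_t,\gam_t)\le-ng/4 .
\]
\end{lemma}

\textit{Proof.} Fix $a$ and condition on $\F_a$. As long as $\gam_t\le2g$, (\ref{forget}) and (\ref{psi}) give $|x_t|\le2\sqrt g\ln^2T$ and $|\Psi(x_t,\gam_t)|\le Cg\ln^4T$. By the exponential inequality, the partial sums of $\sigma q_t-\eps$ on this interval are then w.o.p.\ at most
\[
C\sigma\sqrt n\ln T+C\sigma ng\ln^4T+\eps n\le T^{-0.1}
\]
in modulus. Truncation at most doubles the resulting bound on $|\ln(\gam_t/g)|$. The first claim follows by induction, and the second from (\ref{forget}).

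Let $\hat x_{t+1}=(1-g)\hat x_t-g\xi_{t+1}$, with $\hat x_a$ drawn independently from the stationary law $N(0,g/(2-g))$. W.o.p.\ $|\hat x_t|\le\sqrt g\ln^2T$. Subtract the two recursions, and apply the exponential inequality to $\sum_{a\le i<t}(1-g)^{t-1-i}(\gam_i-g)\xi_{i+1}$. This gives w.o.p.
\[
|x_t-\hat x_t|\le C\bigl(|1-g|^{t-a}+T^{-0.1}\bigr)\sqrt g\ln^2T .
\]
By (\ref{psi}), replacing $\Psi(x_t,\gam_t)$ with $\Psi(\hat x_t,g)$ changes the sum by at most $C(1+T^{-0.1}ng)\ln^4T=o(ng)$.

Two successive measurements of the stationary process are centered Gaussian, with variance $2/(2-g)$ and covariance $-g/(2-g)$. By Sheppard's formula,
\[
\E\Psi(\hat x_t,g)=\frac2\pi\arcsin\Bigl(-\frac g2\Bigr)\le-\frac g\pi .
\]
The covariance matrix of $(\hat x_t)$ has norm at most $g^2/(1-|1-g|)^2\le C$. Clip each $\hat x_t$ at $\pm\sqrt g\ln^2T$, which w.o.p.\ changes nothing. By (\ref{psi}), the sum $\sum\Psi(\hat x_t,g)$ becomes a $C\sqrt{ng}\ln^2T$-Lipschitz function of a standard Gaussian vector. So w.o.p.\ it is within $o(ng)$ of its mean. \hfill$\Box$

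\begin{lemma}
W.o.p.\ there is a settled time $a_*<T$ such that $\gam_t\ge e^{L/2}/T$ on $[1,a_*]$,
\[
\gam_t=(1+o(1))\,\gam_{a_*}e^{-\eps(t-a_*)}\quad\text{uniformly on }[a_*,T],
\]
and $\gam_T\le2/T$.
\end{lemma}

\textit{Proof.} Put $a_0=\lceil1/\sigma\rceil$. By (\ref{log}), $c\gam_1\le\gam_t\le C\gam_1$ on $[1,a_0]$. In both cases of (\ref{choice}) one has $\gam_1/(\sigma\ln T)\to\infty$. So $a_0$ is settled, by (\ref{forget}). If $\gam_1\le T^{-1/2}$, take $a_*=a_0$.

If $\gam_1>T^{-1/2}$, apply Lemma 11 repeatedly. This gives settled times $a_0<a_1<\dots<a_k$, where we stop as soon as $\gam_{a_k}<T^{-0.6}$ or $a_k>T/2$. One has $\gam_t\ge T^{-0.6}/2$ on $[1,a_k]$. By (\ref{drift}),
\begin{equation}\label{descent}
\ln(\gam_{a_j}/\gam_{a_i})\le-\eps(a_j-a_i)-\tfrac\sigma5\,\Gamma(a_i,a_j)+o(1),\qquad i<j\le k .
\end{equation}
In particular $\gam_t\ge\gam_{a_j}/2$ on $[a_0,a_j]$. Using this in (\ref{descent}) with $i=0$, we get
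\[
\sigma(a_j-a_0)\gam_{a_j}\le10\ln T .
\]
Let $b$ be the first $a_j\ge T/\ln T$, or $a_k$ if there is none. Then $\gam_b\le CT^{-1/2}\ln^4T$ and $\eps b\le1$. By (\ref{descent}),
\[
\gam_{a_k}e^{\eps a_k}\le CT^{-1/2}\ln^4T .
\]
Since $\eps T\ge\frac12\ln T$, this forces $a_k<T/2$, and therefore $\gam_{a_k}<T^{-0.6}$. Take $a_*=a_k$.

In both cases $\gam_t\ge e^{L/2}/T$ on $[1,a_*]$, and
\[
\gam_{a_*}e^{\eps a_*}\le e^{\eps T}/T,\qquad\sigma T\gam_{a_*}\le T^{-0.1}.
\]
As long as $\gam_t\le2\gam_{a_*}$ after $a_*$, (\ref{forget}) and (\ref{psi}) give $\sigma\sum|\Psi(x_t,\gam_t)|\le CT^{-0.1}\ln^4T$. By (\ref{drift}) and induction, this remains true up to $T$. The partial sums of $\sigma q_t-\eps$ starting from $a_*$ thus equal $-\eps(t-a_*)+o(1)$. The total truncation is at most the positive part of their maximum, which is $o(1)$. The lemma follows. \hfill$\Box$
\medskip

We can now prove the theorem. If (a) were false, there would be a sequence of horizons and parameters along which $4T\,\E x_T^2/L$ stays below a constant smaller than 1. This sequence satisfies (\ref{H}). Lemmas 9 and 10 then give $\E x_T^2\ge(1-o(1))L/(4T)$, a contradiction. This proves (a).

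For (b), note that the hypotheses of Lemma 4 hold. Let $a$ be the first node with $\gam_a\le\ell/2$. The statements that follow hold w.o.p. By Lemma 12, $a>a_*$ and $\gam_a\sim\ell/2$.

Let $a'$ be the first time in $[a_*,a]$ with $\gam_{a'}\le\ell\ln^2T$. Either $a'=a_*$, which is settled, or $\Gamma(a',a)\sim\eps^{-1}\ell\ln^2T$. In either case (\ref{forget}) gives $|x_a|\le C\sqrt\ell\ln^3T$. Moreover, $\gam_t^a=(1+o(1))\gam_ae^{-\eps(t-a)}$ uniformly in $t$, because $\sigma\sqrt T\le(\ln T)^{-2}$. So $a$ is good.

Next, $\Gamma_a^a\sim\ell/(2\eps)$, which is of larger order than $L$. Since $\ln T\le e^L$, it follows that $\bar x_a^2=o(1/T)$. Summing the geometric progression and using $\gam_T\le2/T$, we get $\gam_t^a\le(1+o(1))\eps\Gamma_t^a+3/T$. Hence
\[
W_a\le(1+o(1))\int_0^\infty\Bigl(\eps v+\frac3T\Bigr)e^{-2v}\,dv=(1+o(1))\,\frac L{4T}.
\]
Apply Lemma 4(ii) with $\tau=a$ if this node exists and is good, and $\tau=\infty$ otherwise. The exceptional events are negligible, since all variables involved have polynomially bounded fourth moments. We obtain $\E x_T^2\le(1+o(1))L/(4T)$. Together with (a), this proves (b). \hfill$\Box$

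\end{document}
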